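# THE COMPLEXITY OF GLOBAL OPTIMIZATION FOR REGULAR POLYNOMIAL CONTROL PROBLEMS WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

How much computation is needed to find $N$ binary digits of the optimal cost of a nonlinear control problem with state constraints? We first review what existing algorithms and lower bounds say about this.

Warga [1] obtained descent directions for such problems from a convex control problem whose multipliers are functions of time. Mayne and Polak [2] admitted terminal equality constraints through an exact penalty, and solved the convex problem by a proximity algorithm with a computable stopping test; see also [3]. These papers show that accumulation points satisfy necessary conditions. They do not bound the work or address global optimality.

Rates are known under further hypotheses. Dontchev and Hager [4] prove first order convergence of Euler's method under coercivity, which gives a work bound exponential in $N$. Trélat and Mortari [5] obtain geometric convergence once a finite sequence of analytic arcs is given. However, an optimal trajectory may touch a constraint infinitely often, as Robbins [6] showed; see also [7].

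Hardness results in control usually let the dimension, the number of stages or the number of obstacles grow [8, 9]. For a fixed smooth function, Friedman [10] proved that maximization preserves polynomial time computability if and only if P = NP. For analytic functions it does so unconditionally [11]. One might therefore expect a fixed control problem with polynomial data to be easy.

We consider a fixed problem with polynomial data, dynamics affine in the control, a running cost quadratic and strictly convex in the control, endpoint equality constraints, and any number of state constraints of any orders. The endpoint data range over a box and form the input. We assume that the problem is feasible, that the cost is coercive, and that the constraints are independent along optimal processes (A1–A3 below). No convexity in the state, second order condition, uniqueness or finiteness of junctions is assumed. Under these assumptions we prove the following.

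(i) The global optimum can be computed to $N$ digits in polynomial time with an NP oracle. Without state constraints the oracle is unnecessary (Theorem 2).

(ii) There is one such problem, with linear dynamics and fifteen state constraints, whose optimal cost is NP-hard to compute (Theorem 3). Hence all problems of the class are solvable in polynomial time if and only if P = NP.

(iii) After a small random linear term, depending on finitely many parameters, is added to the cost, the global optimum of the perturbed problem is found to $N$ digits in expected time polynomial in $N$. The answer is always correct; only the running time is random (Theorem 2).

The positive results have two further limitations. Control bounds are covered only if the bounded variables are made into states. The algorithms also contain finitely many constants that depend on the problem, as do the exponents; we prove that these exist but do not compute them.

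Several tools are borrowed: difference quotients for higher order obstacle problems [12], hole filling [13], the Noetherian argument for counting switchings [14], and error indicators on patches [15]. Branching on a few nonconvex directions is used in [16], and (iii) is a smoothed bound in the sense of [17]. That a parametric quadratic program can have exponentially many pieces is known [18]. We place such a program inside a control problem of fixed dimension, using Robbins' trajectory as a clock.

## 2. THE PROBLEM

Let $T=[0,1]$. A *process* $\eta=(x(0),u)\in X=R^n\times L_2(T;R^m)$ determines a trajectory through

$$\dot x=f(x)+B(x)u .$$

Put $y_i(t)=h_i(x(t))$, $i=1,\dots,m_S$, and

$$J(\eta)=h_0(x(0),x(1))+\int_0^1\ell(x,u)\,dt,\qquad g(\eta)=g(x(0),x(1)).$$

For $\xi$ in a compact, possibly degenerate, rational box $\Xi\subset R^{m_E}$ and $a\in X$, consider

$$P(\xi,a):\quad V(\xi,a)=\min\{J(\eta)-\langle a,\eta\rangle \mid g(\eta)=\xi,\ y_i\ge 0\text{ on }T\text{ for all }i\}.$$

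We omit $a$ when it is zero. Time and parameters may be included among the states.

For $M$ a power of two, let $X_M$ be the space of processes whose controls are constant on each interval $(j/M,(j+1)/M)$. Let $\Pi$ be the orthogonal projection onto it.

To *solve the problem to $N$ digits* is to produce a number within $2^{-N}$ of $V$ and a process with piecewise polynomial control. The latter must lie within $2^{-N}$ of a feasible process of cost at most $V+2^{-N}$. We count bit operations, and digits of $\xi$ and $a$ are read as needed. The letters $C,\gamma,\kappa$ denote positive constants that depend on the problem and may change from line to line.

## 3. ASSUMPTIONS AND PRELIMINARY RESULTS

**A1** The functions $f,B,\ell,g,h_i$ are polynomials with real algebraic coefficients. For each $x$, $\ell(x,\cdot)$ is quadratic and $\ell_{uu}(x)$ is positive definite. Each state constraint has an order $r_i\ge1$: $(L_f^jh_i)_xB\equiv0$ for $j<r_i-1$. Thus

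$$y_i^{(r_i)}=L_f^{r_i}h_i(x)+d_i(x)u,\qquad d_i=(L_f^{r_i-1}h_i)_xB .$$

**A2** Each $P(\xi)$, $\xi\in\Xi$, is feasible, and $J\ge\gamma(\|x\|_\infty+\|u\|_2)-C$ for all feasible processes.

**A3** For each $\xi\in\Xi$ and each solution $\hat\eta$ of $P(\xi)$ there are sets $T_i$ with the following properties. Each $T_i$ is a finite union of closed intervals with dyadic endpoints, and is a neighbourhood in $T$ of the zeros of $\hat y_i$. Moreover:

(a) for each $t$, the vectors $d_i(\hat x(t))$ with $t\in T_i$ are linearly independent;

(b) the derivative of $(\Gamma,g)$ at $\hat\eta$ is onto, where

$$\Gamma(\eta)=(y_i|_{T_i})_i\in\mathcal Y=\prod_iH^{r_i}(T_i).$$

Write $\bar r=\max r_i$. The maps $J,\Gamma,g$ are analytic wherever the trajectory exists on $T$.

**Proposition 1**

For small $a$, $P(\xi,a)$ has a solution. If $\xi_j\to\xi$ in $\Xi$, $a_j\to0$ and $\eta_j$ solves $P(\xi_j,a_j)$, then a subsequence converges in $X$ to a solution of $P(\xi)$.

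**Proof**

By A2, a feasible sequence of bounded cost has a subsequence whose states converge uniformly and whose controls converge weakly. The limit is feasible, and $J$ is lower semicontinuous. This gives existence.

Applying A3(b) at a solution of $P(\xi)$ gives $\limsup V(\xi_j,a_j)\le V(\xi)$. Hence a weak limit $\eta$ of the $\eta_j$ is optimal and $J(\eta_j)\to J(\eta)$. Since $\ell_{uu}>0$, the convergence is strong. ∇

The nonconvexity can be removed locally by a term of finite rank. For $w\in X_M$ let

$$J_w(\eta)=J(\eta)+\tfrac c2\|\Pi\eta-w\|^2 .$$

Let $P_w$ be the problem of minimizing $J_w$ over the processes near $\hat\eta$ that are feasible for $P(\xi)$.

**Proposition 2**

Let $\hat\eta$ solve $P(\hat\xi)$. There are $c>0$, $\delta_0>0$ and a ball $\mathcal B$ about $\Gamma(\hat\eta)$ such that the following hold for all large $M$ and all $(w,\xi)$ within $\delta_0$ of $(\Pi\hat\eta,\hat\xi)$. The neighbourhoods and bounds do not depend on $M,w,\xi$.

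(a) For $y\in\mathcal B$, the problem $\min\{J_w\mid\Gamma=y,\ g=\xi\}$ has a unique solution near $\hat\eta$, analytic in $(y,w,\xi)$. Its value $W(y)$ is strongly convex and has a Lipschitz gradient.

(b) The minimizer $y^*$ of $W$ over $\{y\in\mathcal B\mid y\ge0\}$ is interior to $\mathcal B$. The corresponding process $\eta^*$ solves $P_w$ and is Lipschitz in $(w,\xi)$. The value $\Phi(w,\xi)$ satisfies $\Phi_w=c(w-\Pi\eta^*)$.

(c) The gradient $\mu=W_y(y^*)$ consists of nonnegative measures $\mu_i$ of bounded mass, carried by the zeros of $y_i^*$.

**Proof**

The constraints are strictly inactive off the sets $T_i$. So $\hat\eta$ locally minimizes $J$ with $\Gamma$ and $g$ held fixed, and A3(b) provides multipliers.

The Hessian of the Lagrangian is multiplication by $\ell_{uu}$ plus a compact operator. Indeed, every other term contains the state variation, and the map taking $\delta\eta$ to $\delta x\in C(T)$ is compact. Thus the Hessian dominates $\gamma I+\mathcal C$ with $\mathcal C$ compact. Since $\|\mathcal C-\Pi\mathcal C\Pi\|\to0$, adding $c\Pi$ with $c>\|\mathcal C\|$ makes it uniformly coercive for large $M$.

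The implicit function theorem now solves the Lagrange equations. For nearby multipliers the Lagrangian is strongly convex on a fixed ball about $\hat\eta$. This gives uniqueness and

$$W(y')\ge W(y)+W_y(y)(y'-y)+\gamma\|\eta'-\eta\|^2 ,$$

where $\eta,\eta'$ correspond to $y,y'$. As $\Gamma$ is Lipschitz, (a) follows.

At the central parameter, $y^*=\Gamma(\hat\eta)$. Strong convexity and the envelope theorem give (b). Finally, $\mu$ is nonnegative on nonnegative functions and $\mu(y^*)=0$. Its mass is its value on the constant function $1$. This gives (c). ∇

We call the objects of Proposition 2 a *chart*.

## 4. THE STRUCTURE OF EXTREMALS

We show that, to accuracy $\varepsilon$, an extremal has only a power of $\log(1/\varepsilon)$ arcs.

Let $K$ be a compact set of states at each point of which the $d_i$ with $h_i=0$ are independent. An *extremal* is a trajectory in $K$ with $y_i\ge0$, together with nonnegative measures $\mu_i$ carried by the zeros of $y_i$ and a function $p$ of bounded variation, such that

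$$-dp=H_x\,dt-\sum_i(h_i)_x\,d\mu_i,\qquad H_u=0,\qquad H=\ell+p\cdot(f+Bu). \tag{1}$$

We fix a bound on $|p|$, which also bounds $u$. Constants in this section are uniform over these extremals.

An open interval has *type $S$* if $\mu_i$ vanishes on it for every $i\notin S$. For $x_0\in K$, let $S_0$ be the set of $i$ such that $L_f^jh_i(x_0)=0$ for all $j<r_i$. While the trajectory stays near $x_0$, Rolle's theorem shows that every other $y_i$ has fewer than $r_i$ zeros. We may therefore cut $T$ into boundedly many intervals, each with its trajectory near some $x_0$ and of the corresponding type $S_0$. We work inside one of them, and take it as short as needed.

Consider a subinterval of type $S\subset S_0$. The functions $L_f^jh_i$, $i\in S$, $j<r_i$, have independent differentials [19, Lemma 5.1.1]. Complete them by $z$ to state coordinates. Complete $v_i=y_i^{(r_i)}$, $i\in S$, by $\nu$ to control coordinates affine in $u$. Write

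$$Y=(y_i^{(j)})_{i\in S,\ j\le r_i},\qquad \dot z=F(Y,z,\nu).$$

Equations (1) express stationarity of

$$\int[\ell+p\cdot(f+Bu-\dot x)]\,dt-\sum_i\int h_i\,d\mu_i ,$$

and this property is invariant under the change of coordinates. Let $\pi$ be the costate of $z$ and put $\mathcal H=\ell+\pi\cdot F$. Varying $\nu$ and $z$ gives $\mathcal H_\nu=0$ and $\dot\pi=-\mathcal H_z$. Eliminate $\nu$ and put $\zeta=(z,\pi)$. Varying each $y_i$ together with its derivatives then gives

$$\dot\zeta=Z(Y,\zeta),\qquad \sum_{i\in S}\sum_{j\le r_i}\int\alpha_{ij}(Y,\zeta)\,\psi_i^{(j)}\,dt=\sum_{i\in S}\int\psi_i\,d\mu_i \tag{2}$$

for compactly supported $\psi_i\in W^{r_i,\infty}$. Here $Z$ and $\alpha_{ij}=\partial\mathcal H/\partial y_i^{(j)}$ are analytic on a convex set that includes $Y=0$. The matrix $(\partial\alpha_{ir_i}/\partial v_k)$ is a Schur complement of the control Hessian of $\ell$, so it is uniformly positive definite.

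For a time $\tau$, let $\zeta^\tau$ solve $\dot\zeta=Z(0,\zeta)$ with $\zeta^\tau(\tau)=\zeta(\tau)$, and put

$$b_i^\tau(t)=\sum_j(-d/dt)^j\alpha_{ij}(0,\zeta^\tau(t)).$$

This is the multiplier density needed to hold $Y$ at zero.

**Proposition 3**

There is $k_0$ such that every $b=b_i^\tau$ has the following properties. Its derivative vanishes identically or has fewer than $k_0$ zeros. For intervals $I'\subset I$,

$$\sup_I\big(|I||\dot b|+|I|^2|\ddot b|\big)\le C\sup_I|b|,\qquad \sup_I|b|\le C(|I|/|I'|)^{k_0}\sup_{I'}|b|. \tag{3}$$

**Proof**

The function $b$ is a fixed analytic function evaluated along the field $Z(0,\cdot)$. The ring of convergent power series is Noetherian, so some Lie derivative of that function lies in the ideal generated by the preceding ones. By compactness,

$$b^{(k)}=\sum_{j<k}c_j(t)b^{(j)}$$

with $k\ge3$ and the $c_j$ uniformly bounded. The same reasoning applies to $\dot b$.

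If a solution has $k$ zeros on a short interval $I$, Rolle's theorem gives $\sup|b^{(k)}|\le C|I|\sup|b^{(k)}|$, so it vanishes. This proves the first claim.

For $t\in I$, Gronwall's inequality shows that $b$ differs from its Taylor polynomial of degree $k-1$ at $t$ by at most $C|I|\sum_{j<k}|I|^j|b^{(j)}(t)|$. The sum is therefore comparable to $\sup_I|b|$, which gives (3). ∇

**Proposition 4**

The function $v$ is locally in $H^1$. The energy $E(I)=\int_I|\dot v|^2dt$ is at most $C\delta^{-2\bar r}$ if $I$ is at distance at least $\delta$ from the ends of the interval of type $S$. For smooth, compactly supported $\varphi\ge0$,

$$\sum_{i,j}\int\frac{d\alpha_{ij}}{dt}\,(\varphi\dot y_i)^{(j)}dt\le0 . \tag{4}$$

**Proof**

Let $D_h$ be the forward difference quotient and $D_h^*$ its adjoint. At a zero $t$ of $y_i$,

$$D_h^*(\varphi D_hy_i)(t)=-h^{-2}[\varphi(t-h)y_i(t-h)+\varphi(t)y_i(t+h)]\le0 .$$

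Testing (2) with these functions gives

$$\sum_{i,j}\int D_h\alpha_{ij}\,(\varphi D_hy_i)^{(j)}\le0 .$$

The function $\zeta$ and the components of $Y$ other than $v$ are Lipschitz. Hence

$$|D_h\alpha_{ij}|\le C(1+|D_hv|),\qquad \sum_iD_h\alpha_{ir_i}D_hv_i\ge\gamma|D_hv|^2-C|D_hv| .$$

Take $\varphi=\chi^{2\bar r}$ for a cutoff $\chi$ at scale $\delta$. Its derivatives of order at most $\bar r$ are bounded by $C\delta^{-\bar r}\varphi^{1/2}$. It follows that $\int\varphi|D_hv|^2\le C\delta^{-2\bar r}$. This proves the energy bound, and we may then let $h\to0$ for any $\varphi$. ∇

A *block* is a closed interval on which every $y_i$, $i\in S$, has more than $\bar r$ zeros. On a block $I$, Rolle's theorem gives

$$\sup_I|y_i^{(j)}|\le|I|^{r_i-j+1/2}E(I)^{1/2},\qquad j\le r_i . \tag{5}$$

Call $i$ *steady* on $I$ if, for every $\tau\in I$, the function $b=b_i^\tau$ has no zero in $I$ and satisfies

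$$|I||\dot b|+|I|^2|\ddot b|\le\gamma_0|b|$$

there. The constant $\gamma_0$ is fixed in the next proof. Steadiness passes to subintervals. Given a set $U\subset S$ containing all unsteady indices, put

$$\beta(I)=\sup\{|b_i^\tau(t)|\ :\ i\in U,\ t,\tau\in I\},$$

with $\beta=0$ if $U$ is empty.

**Proposition 5**

There is $\vartheta<1$ such that, if $I$ consists of a block $I_1$, an interval $I_0$ and a block $I_2$ in that order, then

$$E(I_0)\le\vartheta E(I)+C\beta(I)^2 .$$

**Proof**

Fix $\tau\in I$. Put

$$\tilde\alpha_{ij}=\alpha_{ij}(Y,\zeta)-\alpha_{ij}(0,\zeta^\tau),\qquad \rho=|Y|+|\zeta-\zeta^\tau| .$$

By (2), (5) and Gronwall's inequality,

$$|\tilde\alpha|\le C\rho,\qquad \frac{d\tilde\alpha}{dt}=\alpha_v\dot v+O(\rho),\qquad \|\rho\|_{L_2(I)}\le C|I|E(I)^{1/2}.$$

Let $\varphi$ rise from $0$ to $1$ inside $I_1$ and fall back inside $I_2$, with $|\varphi^{(k)}|\le C|I_l|^{-k}$ on $I_l$. By (5), the terms of $(\varphi\dot y_i)^{(j)}$ in which $\varphi$ is differentiated have norm at most $CE(I_l)^{1/2}$ in $L_2(I_l)$. This holds whatever the lengths of the blocks. Therefore (4) gives

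$$\gamma E(I_0)\le C[E(I_1)+E(I_2)]+C|I|E(I)+\sum_i\Big|\int\varphi\,\dot b_i^\tau\dot y_i\Big|. \tag{6}$$

For $i\in U$, (3) and (5) bound the last integral by $C\beta(I)E(I)^{1/2}$.

For steady $i$, write $b=b_i^\tau$ and test (2) with $\chi y_i$, where $\chi\ge0$. Complementarity gives

$$\int\chi b\,y_i=-\sum_j\int\tilde\alpha_{ij}(\chi y_i)^{(j)} .$$

Take $\chi=|\dot\varphi|$ and $\chi=\varphi$. Since $b$ has one sign, (5) yields

$$\int|\dot\varphi||b|y_i\le C|I|E(I),\qquad \int\varphi|b|y_i\le C|I|^2E(I).$$

Hence

$$\Big|\int\varphi\dot b\dot y_i\Big|=\Big|\int(\dot\varphi\dot b+\varphi\ddot b)y_i\Big|\le C\gamma_0E(I).$$

For small $\gamma_0$ and short $I$, (6) becomes

$$\gamma E(I_0)\le C[E(I)-E(I_0)]+\tfrac\gamma2E(I)+C\beta(I)^2 .$$

Rearranging proves the claim. ∇

**Proposition 6**

Let $0<\varepsilon<1/4$ and $\Lambda=\log(1/\varepsilon)$. Every extremal admits a set $\Sigma$ of at most $C\Lambda^\kappa$ times with the following property. For each component $I$ of $T\setminus\Sigma$ longer than $\varepsilon$, and each $i$, there are polynomials $Q,\lambda$ of degree at most $C\Lambda$ such that

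$$\sup_I|(y_i-Q)^{(r_i)}|\le C\varepsilon,\qquad 0\le\sup_I\lambda\le4\inf_I\lambda, \tag{7}$$

$$\Big|\int\psi\,d\mu_i-\int\psi\lambda\,dt\Big|\le C\varepsilon\|\psi^{(r_i)}\|_2\quad\text{for }\psi\in H_0^{r_i}(I). \tag{8}$$

**Proof**

Call an interval *simple* if its length is at most $\varepsilon$, or if it has a type $S$ for which $|Y|\le C\varepsilon$ on it. Intervals of type $\emptyset$ are simple.

Let $n(d,e,R)$ be the largest number of simple pieces needed to partition an interval of length at most $R$ that has a type of size at most $d$, with at most $e$ unsteady indices. Take such an interval $I$, and let $U$ be its set of unsteady indices.

(a) *Trimming.* Remove length $\varepsilon$ from each end. Cut the rest into consecutive blocks as follows. Starting at $t$, let $t'$ be the infimum of the right endpoints of blocks beginning at $t$, and cut at $t'+\varepsilon$. Some $y_i$ has at most $\bar r$ zeros in $(t,t')$. Thus each block, and the final remainder, splits into boundedly many intervals that are simple or of smaller type.

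Remove the remainder and $k=\lceil C\Lambda\rceil$ blocks from each end. If an interval $I'$ is left, Proposition 4 and $k$ applications of Proposition 5 give

$$E(I')\le C\vartheta^k\varepsilon^{-2\bar r}+C\beta(I)^2 .$$

By (5), $|Y|\le C(\varepsilon+\beta(I))$ on $I'$. If $\beta(I)\le\varepsilon$, then $I'$ is simple. Otherwise, if $\beta(I')<\beta(I)/2$, trim again.

After $O(\Lambda)$ rounds we have either finished or reached an interval $I'$ on which $|Y|\le C\beta'$, where $\beta'=\beta(I')>0$.

(b) *Splitting.* Put $R'=|I'|\ge\varepsilon$. By (2),

$$|b_i^\tau-b_i^{\tau'}|\le CR'\beta'\quad\text{on }I',\qquad \tau,\tau'\in I' .$$

Choose $i\in U$ and $\tau$ with $\sup_{I'}|b_i^\tau|\ge\beta'/2$. By Proposition 3, the set where $|b_i^\tau|<\sqrt{R'}\beta'$ has boundedly many components, each of length at most $R^{1+1/(3k_0)}$.

The rest splits into $O(\Lambda)$ intervals on which $|b_i^\tau|$ varies by a factor at most $2$. On each of these, every $b_i^{\tau'}$ is nonzero and varies by a factor at most $4$. By (3), a bounded further subdivision makes $i$ steady.

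(c) *Counting.* We have shown that

$$n(d,e,R)\le C\Lambda^2n(d-1,d-1,R)+C\Lambda\,n(d,e-1,R)+C\,n(d,e,R^{1+1/(3k_0)}),$$

where the last two terms are absent if $e=0$. Also $n=1$ if $d=0$ or $R\le\varepsilon$. Iterating the last term $O(\log\Lambda)$ times brings $R$ below $\varepsilon$, at the price of a power of $\Lambda$. Induction on $d$ and $e$ gives $n\le C\Lambda^\kappa$.

(d) *Approximation.* On a simple interval longer than $\varepsilon$, $(Y,\zeta)$ is within $C\varepsilon$ of $(0,\zeta^\tau)$. The latter is bounded and holomorphic on a disc of fixed radius. Every $y_i^{(r_i)}$ is an analytic function of $(Y,\zeta)$, so Taylor's theorem provides $Q$.

For $i\notin S$ take $\lambda=0$. For $i\in S$, (2) gives (8) with $b=b_i^\tau$ in place of $\lambda$. Subdivide into $O(\Lambda)$ intervals on which either $|b|\le\varepsilon$, or $|b|\ge\varepsilon$ and $b$ varies by a factor at most $2$.

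In the first case take $\lambda=0$. In the second, if $b>0$, take a Taylor polynomial of $b$. If $b<0$, test with a nonnegative bump and use $\mu_i\ge0$. This gives $|b||I|^{r_i+1/2}\le C\varepsilon$, so $\lambda=0$ again satisfies (8). ∇

Proposition 6 applies uniformly to the solutions $\eta^*$ in a chart. By A3(a), a small neighbourhood of the range of $\hat x$ serves as $K$. Proposition 2 gives (1) with $p$ bounded, except that $\ell$ gains a term linear in $u$. Its coefficient is bounded and constant on each of $M$ intervals, so it may be treated there as an extra state.

## 5. AN ALGORITHM FOR SOLVING $P_w$

Fix a chart and $M$. We minimize $W$ over nonnegative splines and refine the mesh where an indicator is large. The algorithm does not know $\Sigma$.

Each component of each $T_i$ has its own mesh of at least three dyadic cells, with adjacent lengths differing by a factor at most $2$. On that component we write $r=r_i$. For a node $s$, let $\omega_s$ be the union of the adjacent cells, and let $\omega_s^+$ be its enlargement by one cell on each side. Let $\varphi_s$ be the $C^r$ partition of unity of piecewise degree $2r+1$, with $\varphi_s$ supported on $\omega_s$.

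For $G\in\mathcal Y^*$ define

$$\|G\|_s=\sup\{G(\psi)\mid \psi\text{ is supported in }\omega_s,\ \|\psi^{(r)}\|_2\le1\}.$$

Given $y\ge0$ and $G=W_y(y)$, define the indicator by

$$\theta_s^2=\min_Q\|(y-Q)^{(r)}\|^2_{L_2(\omega_s)}+\min_\lambda\Big\{\|G-\lambda\|_s^2+\int_{\omega_s}\lambda y\Big\}. \tag{9}$$

Here $Q$ and $\lambda$ have degree at most $D$, and $0\le\max\lambda\le4\min\lambda$ on $\omega_s$.

Choose a strictly positive $y^0$, with rational polynomial components, very near $\Gamma(\hat\eta)$. Replace $\mathcal B$ by a smaller ball centred at $y^0$, and reduce $\delta_0$. By strong convexity we may arrange that $y^*$ and all the splines produced below lie in the concentric ball of half the radius.

**Algorithm 1**

*Parameters:* $N$ large, $\delta=2^{-N}$, $h=\delta^8$, $\varepsilon=h^{\bar r+1}$, $D=N^2$.

*Data:* $w,\xi$.

*Step 0:* Take fixed uniform meshes. Set $k=1$.

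*Step 1:* Minimize $W$ to within $\varepsilon^2$ over the nonnegative elements of $\mathcal B$ having degree at most $D+2r+1$ on each cell. Call the result $y$.

*Step 2:* Compute each $\theta_s$ to within $\delta^2$. If the squares of the computed values sum to at most $\delta^2$, stop.

*Step 3:* At the $k$ nodes with the largest computed values (all nodes, if there are fewer), bisect the adjacent cells longer than $h$. Restore the ratio condition by bisecting longer cells. Increase $k$ by one and go to Step 1. ∇

Let $\Sigma$ be given by Proposition 6 for $\eta^*$, with the endpoints of the $T_i$ added. Call a node *good* if all adjacent cells have length $h$, or if $\omega_s^+$ misses $\Sigma$. Call it *bad* otherwise. Let $\mathcal N$ be the set of nodes, and put

$$\Delta^2=\|y-y^*\|^2+\mu(y),\qquad e_s=\|(y-y^*)^{(r)}\|_{L_2(\omega_s)} .$$

**Proposition 7**

(a) $\Delta^2\le Ch-C'\sum_sG(\varphi_sy^*)$ for a constant $C'>0$.

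(b) At every node, $G(\varphi_sy^*)\ge-CD^{2\bar r+2}\theta_s(\theta_s+e_s)-Ch$.

(c) At every good node, $G(\varphi_sy^*)\ge-Ch^{1/2}$. Moreover,

$$\sum_{s\text{ good}}\theta_s^2\le C(\Delta^2+|\mathcal N|h).$$

**Proof**

Compare $y$ with $(1-\varepsilon)y$ and with $y+\varepsilon\psi/\|\psi\|$, where $\psi$ is a nonnegative spline. This gives

$$G(y)\le C\varepsilon,\qquad G(\psi)\ge-C\varepsilon\|\psi\| . \tag{10}$$

(a) Strong convexity gives

$$\gamma\|y-y^*\|^2\le(G-\mu)(y-y^*)=G(y)-G(y^*)-\mu(y).$$

Now use (10) and $\sum\varphi_s=1$.

(b) Let $Q$ have degree at most $D$, with $e=\|(y^*-Q)^{(r)}\|_{L_2(\omega_s)}$ bounded. Change its terms of degree below $r$ to match the jet of $y^*$ at $s$, and add the constant $|\omega_s|^{r-1/2}e$. The result $\tilde Q$ is nonnegative on $\omega_s$ and satisfies

$$\|(\varphi_s(y^*-\tilde Q))^{(r)}\|_2\le Ce,\qquad \|\varphi_s\tilde Q\|\le Ch^{-\bar r}.$$

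Applying (10) to $\varphi_s\tilde Q$ yields

$$G(\varphi_sy^*)\ge-C\|G\|_s\,e-Ch . \tag{11}$$

Now take $Q,\lambda$ from (9). Put $L=|\omega_s|^{r+1/2}$ and $\lambda_0=\min_{\omega_s}\lambda$. Scaling and equivalence of norms give a constant $C_1$ such that

$$\|(\varphi_sy^*)^{(r)}\|_2\le C_1\Big(L^{-1}\int\varphi_sy^*+\|y^{*(r)}\|_{L_2(\omega_s)}\Big).$$

If $L\lambda_0\le C_1\theta_s$, then $\|G\|_s\le C\theta_s$, and (11) proves the claim.

If $L\lambda_0>C_1\theta_s$, then

$$G(\varphi_sy^*)\ge\lambda_0\int\varphi_sy^*-\theta_s\|(\varphi_sy^*)^{(r)}\|_2\ge-C_1\theta_s\big(e_s+\|y^{(r)}\|_{L_2(\omega_s)}\big).$$

Also $\int_{\omega_s}y\le\theta_s^2/\lambda_0$. The Markov and Nikolskii inequalities on each cell give

$$\|y^{(r)}\|_{L_2(\omega_s)}\le CD^{2r+2}L^{-1}\int_{\omega_s}y\le CD^{2r+2}\theta_s .$$

This proves (b).

(c) If the adjacent cells have length $h$, take $Q=\lambda=0$. Both $\|y^{*(r)}\|_{L_2(\omega_s)}$ and $\|\mu\|_s$ are then at most $Ch^{1/2}$. At the other good nodes take $Q,\lambda$ from Proposition 6. The first claim follows from (11).

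In the latter case, apply (8) to $\varphi^+y$, where $\varphi^+$ is the sum of $\varphi_s$ and its two neighbours. This gives

$$\int_{\omega_s}\lambda y\le\int_{\omega_s^+}y\,d\mu+Ch .$$

In both cases, therefore,

$$\theta_s^2\le C\Big(e_s^2+\|G-\mu\|_s^2+\int_{\omega_s^+}y\,d\mu+h\Big).$$

The patches have bounded overlap, so

$$\sum_s\|G-\mu\|_s^2\le C\|G-\mu\|^2\le C\|y-y^*\|^2 .$$

Summation completes the proof. ∇

**Theorem 1**

Assume A1–A3, and fix a chart and $M$. The solution and value of $P_w$ can be computed to within $2^{-N}$ in $CN^\kappa$ bit operations, uniformly in $(w,\xi)$.

**Proof**

There are at most $C|\Sigma|$ bad nodes at any stage. A cell $I$ adjacent to a bad node lies within $C|I|$ of $\Sigma$. Hence only $CN|\Sigma|$ dyadic cells can ever be adjacent to bad nodes.

Put $A=|\Sigma|D^{2\bar r+2}$, which is bounded by a power of $N$. Iteration $k$ adds $O(kN)$ cells. During any polynomial number of iterations we therefore have $|\mathcal N|h^{1/2}\le\delta^3$, for large $N$.

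Let $\bar\theta$ be the largest indicator at a bad node, or zero if there is none. Use Proposition 7(b) at bad nodes and 7(c) at good nodes. Then

$$\Delta^2\le CA\bar\theta(\bar\theta+\Delta)+C\delta^3,\qquad\text{and hence}\qquad \sum_s\theta_s^2\le C(A^2\bar\theta^2+\delta^3).$$

If the algorithm does not stop, it follows that

$$\delta^2/2\le\sum_s\theta_s^2\le C_2A^2\bar\theta^2 .$$

Thus $\bar\theta$ far exceeds the error $\delta^2$, and at most $4C_2A^2$ nodes have $\theta_s\ge\bar\theta/2$. Once $k\ge4C_2A^2$, every iteration bisects a cell adjacent to a bad node. The algorithm consequently stops within $C(A^2+N|\Sigma|)$ iterations.

At termination, Proposition 7(a), with 7(b) used at all nodes, gives $\Delta\le CD^{2\bar r+2}\delta$. Running the algorithm with $2N$ in place of $N$ removes the prefactor. The Appendix shows that each iteration, and the recovery of a process from $y$, takes polynomial time. ∇

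## 6. AN ALGORITHM FOR SOLVING $P$

It remains to search over $w$. For $a\in X_M$, define in each chart

$$\Psi(w)=\Phi(w,\xi)-\langle a,w\rangle+\frac{\|a\|^2}{2c}.$$

Completing the square shows that

$$\Psi(w)=\min_\eta\Big\{J(\eta)-\langle a,\eta\rangle+\tfrac c2\|\Pi\eta-w+a/c\|^2\Big\}, \tag{12}$$

the minimum being over the feasible processes of $P_w$. Hence $\Psi\ge V(\xi,a)$.

By Proposition 1, the pairs $(\xi,\eta)$ with $\eta$ optimal for $P(\xi)$ form a compact set. The chart radii are independent of $M$. We can therefore choose finitely many charts, one $M$ and a number $\sigma_0>0$ with the following property. If $\|a\|\le\sigma_0$ and $\eta_a$ solves $P(\xi,a)$, then $\eta_a$ belongs to a chart in which $(w_a,\xi)$ is within $\delta_0/2$ of the centre, where

$$w_a=\Pi\eta_a+a/c .$$

By (12), $\Psi(w_a)=V(\xi,a)$. In particular, $\Phi_w(w_a,\xi)=a$.

Let $L$ be a Lipschitz constant for $\Phi_w$ in all these charts.

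**Algorithm 2**

*Data:* $\xi,a,N$.

*Step 0:* In each chart, list small cubes of a fixed grid in $X_M$. They must cover all $w$ for which $(w,\xi)$ is within $\delta_0/2$ of the centre, and stay inside the chart.

*Step 1:* For each listed cube, of centre $w$ and diameter $d$, compute $\|\Phi_w(w,\xi)-a\|$ to within $d$ by Algorithm 1. Discard the cube if the result exceeds $(L+1)d$.

*Step 2:* If $d>2^{-N}/C$, bisect the remaining cubes in every coordinate and go to Step 1.

*Step 3:* Evaluate $\Psi$ at the remaining centres to within $2^{-N-2}$. Return the least value and the corresponding solution of $P_w$. ∇

**Theorem 2**

Assume A1–A3. Let $M,\sigma_0$ be as above, and put $k=\dim X_M$.

(a) Algorithm 2 solves $P(\xi,a)$ to $N$ digits for every $\xi\in\Xi$ and every $a\in X_M$ with $\|a\|\le\sigma_0$.

(b) If $a$ is uniformly distributed in the ball of radius $\sigma\le\sigma_0$ in $X_M$, the expected number of bit operations is at most $C\sigma^{-k}N^\kappa$, for every $\xi\in\Xi$.

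(c) $P(\xi)$ can be solved to $N$ digits in polynomial time with an NP oracle, uniformly in $\xi\in\Xi$. If there are no state constraints, no oracle is needed.

**Proof**

(a) A cube containing $w_a$ is never discarded. Since $\Psi$ is Lipschitz, some final centre has $\Psi\le V+2^{-N-2}$. By (12), each solution of $P_w$ is feasible and has cost at most $\Psi(w)$.

(b) The full grid has $O(d^{-k})$ cubes of diameter $d$. A cube survives only if $a$ lies within $(L+2)d$ of $\Phi_w(w,\xi)$. This point does not depend on $a$, so the probability is at most $(Cd/\sigma)^k$.

The expected number of survivors at each level is thus $O(\sigma^{-k})$. There are $O(N)$ levels, and Theorem 1 bounds the work per cube.

(c) For $a=0$, the minimum of $\Phi$ over the charts and over a grid of spacing $2^{-N}/C$ approximates $V(\xi)$. A grid point has $O(N)$ bits. By Theorem 1, the question whether some grid point has a computed value below a given number is in NP. Binary search finds the least value and a point attaining it.

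Without state constraints, $\Phi$ is analytic in $w$, with uniform bounds on a complex neighbourhood. On each initial cube, its Chebyshev interpolant of degree $O(N)$ is accurate enough. A polynomial in a fixed number of variables can be minimized over a cube in time polynomial in its degree, its coefficient length and $N$ [20]. ∇

## 7. A HARD PROBLEM

We now show that the oracle in Theorem 2(c) cannot be removed unless P = NP. The notation of this section is independent of that above.

We use the theorem of Manders and Adleman [21]: given positive integers $a_1,a_2,a_3$ in binary, it is NP-complete to decide whether

$$a_1X_1^2+a_2X_2=a_3 \tag{13}$$

has a solution in positive integers.

The clock is Robbins' trajectory [6]. The Appendix verifies the properties that we need.

**Proposition 8**

There are algebraic numbers $q\in(0.3,1/3)$ and $m>0$ such that

$$R(\sigma)=\frac{\sigma^6}{720}-\frac m{120}\sum_{k\in Z}q^k(\sigma-q^k)_+^5,\qquad\sigma>0,$$

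satisfies $R(q\sigma)=q^6R(\sigma)$. It is positive except at the points $q^k$, where $R=R'=0<R''$.

Put $\lambda=q^{1/3}$. For $n\ge3$ define

$$\sigma_k=\frac{\lambda^k}{1-\lambda^n},\qquad t_k=\sigma_0-\sigma_k,\qquad \omega_k=\sigma_k^{23},\qquad \Delta_k=\frac{1-\lambda}\lambda\sigma_k .$$

Thus $t_0=0$, $t_n=1$ and $\Delta_k=t_k-t_{k-1}$.

We first describe a quadratic program that detects integers. Let $o=(1,1)^T$ and $d=(1,-1)^T$. For $\chi\in[-1,1]$, $z_0,\dots,z_{n-1}\in R_+^2$ and $z_n=0$, define

$$E(z,\chi)=\sum_{k=0}^n\omega_k\big[2z_{k,1}z_{k,2}+(d\cdot z_k-x_k)^2\big],\qquad x_0=\chi,\quad x_{k+1}=1-2\,o\cdot z_k .$$

Let $E^*(\chi)=\inf_zE(z,\chi)$, and let $\mathcal Z$ be the set of odd multiples of $2^{-n}$ in $[-1,1]$.

**Proposition 9**

$E^*$ vanishes on $\mathcal Z$, and $E^*(\chi)\ge2^{-Cn}\operatorname{dist}(\chi,\mathcal Z)^2$.

**Proof**

The $n$-th iterate of $x\mapsto1-2|x|$, started at $\chi$, has modulus $2^n\operatorname{dist}(\chi,\mathcal Z)$. If $z_k$ consists of the positive and negative parts of $x_k$, the first $n$ brackets vanish and the $x_k$ follow this map. This proves the first claim.

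In general,

$$\big|o\cdot z_k-|x_k|\big|\le2\sqrt{z_{k,1}z_{k,2}}+|d\cdot z_k-x_k| .$$

So the $x_k$ follow the map with errors at most $C(E/\omega_n)^{1/2}$, while $|x_n|\le(E/\omega_n)^{1/2}$. The map has Lipschitz constant $2$, and the second claim follows. ∇

We now define the control problem, which does not depend on $n$. Let $A$ be the symmetric $6\times6$ matrix whose $2\times2$ blocks, indexed modulo $3$, are

$$A_{ll}=\frac{1-\lambda}{1+\lambda}\big(I+4\lambda^{23}oo^T\big),\qquad A_{l,l-1}=-2(1-\lambda)\lambda^{11}do^T .$$

The diagonal blocks dominate $0.18I$ and the others have norm below $0.03$. Hence $A$ is positive definite. Write $|e|_A^2=e^TAe$.

The system consists of three triple integrators with outputs $c_0,c_1,c_2$, and two single integrators $e^1,e^2\in R^6$. The controls are $c_l'''$ and $\dot e^j$, and the initial states are free. There are also constant states $\chi_j,\tilde\chi_j$, $j=1,2$, subject to the endpoint equalities $\chi_j^2+\tilde\chi_j^2=1$.

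The fifteen state constraints are

$$c_l\ge0,\qquad e^j+F+c_0c_1c_2\mathbf 1\ge0,\qquad\text{where } F=\sum_{l\bmod3}\alpha_l\,c_{l+1}c_{l+2}, \tag{14}$$

and $\mathbf 1\in R^6$ is the vector of ones. With $[c]=(c,\dot c,\ddot c)$, the cost is

$$\sum_l\mathcal C_l(c_l)+\sum_j\mathcal G(e^j,\chi_j)+\Omega(\chi_1,\chi_2), \tag{15}$$

where

$$\mathcal C_l(c)=\int_0^1\big(c+\tfrac12(c''')^2\big)dt+\tfrac12|[c](0)|^2+\beta_l\cdot([c](0),[c](1)),$$

$$\mathcal G(e,\chi)=\int_0^1|\dot e|_A^2dt+\rho|e(0)|_A^2+(b_0+\chi b_2)\cdot e(0)+b_1\cdot e(1).$$

The parameters are $\alpha_l,\beta_l,b_l\in R^6$, the number $\rho\in[1/2,3]$, and the coefficients of the quartic polynomial $\Omega$. They are constant states fixed by $\xi$, and range over a sufficiently large box $\Xi$.

**Theorem 3**

Problem (14)–(15) satisfies A1–A3. Computing $V(\xi)$ to within $2^{-N}$, given a rational $\xi\in\Xi$ and $N$ in unary, is NP-hard under polynomial time Turing reductions.

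**Proof**

(a) *The assumptions.* The choice $c=e=0$ is feasible. The cost is a coercive quadratic form in $(c,e)$ plus terms of at most linear growth. Three constraints have order three and twelve have order one, and each has its own control.

For fixed constant states, the map from $(c,e)$ to the left sides of (14) is a diffeomorphism of $(H^3)^3\times(H^1)^{12}$. The endpoint equalities involve only constant states and have independent gradients. Thus A1–A3 hold with $T_i=T$.

Replacing $e^j$ by $e^j+F$ moves all parameters into the cost. Since minimizers are bounded, $V$ is Lipschitz on $\Xi$. We may therefore use real parameters whose digits can be computed in polynomial time.

(b) *The clocks.* Given (13), choose $n\ge3$ of the order of the input length with $a_i<2^n$. Put

$$\bar c_l(t)=\sigma_l^6R\big((\sigma_0-t)/\sigma_l\big).$$

This function vanishes at the $t_k$ with $k\equiv l\pmod 3$, and

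$$\bar c_l^{(6)}=1-m\sum_{k\equiv l}\sigma_k\delta_{t_k}.$$

Integration by parts gives vectors $\beta_l$, bounded independently of $n$, such that

$$\mathcal C_l(c)-\mathcal C_l(\bar c_l)=\tfrac12|[c-\bar c_l](0)|^2+\tfrac12\|c'''-\bar c_l'''\|_2^2+m\sum_{k\equiv l,\ 0\le k\le n}\sigma_kc(t_k). \tag{16}$$

Write $\bar F$ for $F$ evaluated at $\bar c$. By Proposition 8 there is a fixed $\gamma>0$ such that

$$\bar F(t_k)=\gamma\sigma_k^{12}\alpha_{k\bmod3},\qquad \bar c_0\bar c_1\bar c_2\ge2^{-Cn}\operatorname{dist}(t,\{t_k\})^2 . \tag{17}$$

(c) *The sampled problem.* Set $\rho=1/\Delta_0$. Consider minimizing $\mathcal G(e,\chi)$ subject only to

$$e(t_k)+\bar F(t_k)\ge0,\qquad 0\le k\le n .$$

We may take $e$ linear between the $t_k$. Write $e(t_k)+\bar F(t_k)=\sigma_k^{12}Z_k$, so that $Z_k\ge0$ consists of three pairs. For $k<n$, call pair number $k\bmod3$ *live* and denote it by $z_k$. Call all other entries, including those of $Z_n$, *idle*.

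With $Z_{-1}=0$, the part of $\mathcal G$ quadratic in $Z$ is

$$\sum_{k=0}^n\Delta_k^{-1}\big|\sigma_k^{12}Z_k-\sigma_{k-1}^{12}Z_{k-1}\big|_A^2 .$$

Its eigenvalues are at least $2^{-Cn}$. When the idle entries vanish, the definition of $A$ reduces it to

$$\sum_{k<n}\omega_k\big[|z_k|^2+4\lambda^{23}(o\cdot z_k)^2+4(d\cdot z_k)(o\cdot z_{k-1})\big].$$

This is exactly the part of $E$ quadratic in $z$.

For $0<k<n$, the linear coefficient of $Z_k$ is $2\sigma_k^{12}A$ times the jump in slope at $t_k$ of the linear interpolant of $\bar F$. By (17), it is $\omega_k$ times a sequence of period three. The linear map from $(\alpha_l)$ to this sequence does not depend on $n$. It is injective, because $\sigma_k^{12}\alpha_{k\bmod3}$ is affine in $\sigma_k$ for all integers $k$ only if $\alpha=0$. Any sequence of period three can therefore be prescribed. The coefficients at $k=0$ and $k=n$ are set by $b_0,b_1,b_2$.

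Give each live entry its linear coefficient in $E$, and each idle entry of $Z_k$ the coefficient $\vartheta\omega_k$. The minimizer of $E$ has norm at most $2^{Cn}$. For $\vartheta=2^{C'n}$ with $C'$ large, the derivatives of $\mathcal G$ with respect to the idle entries are positive there. By convexity, that point solves the sampled problem.

The sampled minimum is consequently $E^*(\chi)-\Omega_0(\chi)$ for an explicit quadratic polynomial $\Omega_0$.

The map $X(\chi)=2^{n-1}(\chi+1)+\frac12$ takes $\mathcal Z$ onto $\{1,\dots,2^n\}$. Set

$$\Omega=\Omega_0(\chi_1)+\Omega_0(\chi_2)+\big(a_1X(\chi_1)^2+a_2X(\chi_2)-a_3\big)^2 .$$

Let $v^*$ be the minimum of $\sum_j\mathcal G(e^j,\chi_j)+\Omega$ under the sampled constraints. By Proposition 9,

$$v^*=0\ \text{ if (13) is solvable},\qquad v^*\ge2^{-Cn}\ \text{ otherwise}. \tag{18}$$

All coefficients chosen are at most $2^{Cn}$ in modulus, and their digits are computable in polynomial time.

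(d) *The continuous problem.* Replace $(\alpha,b,\Omega)$ by $(\varepsilon\alpha,\varepsilon b,\varepsilon^2\Omega)$, where $\varepsilon=2^{-C''n}$ and $C''$ is large. The parameters now lie in $\Xi$, and the sampled minimum is $\varepsilon^2v^*$. With $V_0=\sum_l\mathcal C_l(\bar c_l)$, we claim that

$$|V(\xi)-V_0-\varepsilon^2v^*|\le2^{Cn}\varepsilon^3, \tag{19}$$

where $C$ does not depend on $C''$.

For the upper bound, take $c=\bar c$ and a sampled minimizer. The function $\bar F$ differs from its linear interpolant by at most $2^{Cn}\varepsilon\operatorname{dist}(t,\{t_k\})$. By (17), the constraints (14) are violated by at most $2^{Cn}\varepsilon^2$. Adding this constant to each entry of $e^j$ restores feasibility and changes the cost by at most $2^{Cn}\varepsilon^3$.

For the lower bound, take an optimal process. The terms of (15) other than the clocks sum to at least $\gamma\|e\|_{H^1}^2-2^{Cn}\varepsilon^2$. The upper bound and (16) therefore give

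$$\|e\|_{H^1}+\|c-\bar c\|_{H^3}\le2^{Cn}\varepsilon,\qquad c_l(t_k)\le2^{Cn}\varepsilon^2\quad(k\equiv l).$$

It follows from (14) that $e^j(t_k)+\bar F(t_k)\ge-2^{Cn}\varepsilon^2\mathbf 1$. Adding a constant of this size makes $e^j$ feasible for the sampled problem, again at a cost of at most $2^{Cn}\varepsilon^3$. This proves (19).

The number $V_0$ is the value of the same problem with $\varepsilon=0$. By (18) and (19), two evaluations of $V$ to $O(n)$ digits decide (13). ∇

**Corollary**

Every problem satisfying A1–A3 can be solved to $N$ digits in time polynomial in $N$, uniformly in $\xi\in\Xi$, if and only if P = NP.

**Proof**

Combine Theorems 2(c) and 3. ∇

## REFERENCES

[1] Warga, J., "Iterative Procedures for Constrained and Unilateral Optimization Problems", SIAM J. Control Optim., Vol 20, 1982.

[2] Mayne, D.Q. and Polak, E., "An Exact Penalty Function Algorithm for Control Problems with State and Control Constraints", Memorandum UCB/ERL M85/52, revised 1986.

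[3] Pytlak, R. and Vinter, R.B., "A Feasible Directions Algorithm for Optimal Control Problems with State and Control Constraints: Convergence Analysis", SIAM J. Control Optim., Vol 36, 1998.

[4] Dontchev, A.L. and Hager, W.W., "The Euler Approximation in State Constrained Optimal Control", Math. Comp., Vol 70, 2001.

[5] Trélat, E. and Mortari, D., "State-Constrained Optimal Control with the Theory of Functional Connections: Squared Slacks and Junction Exponents", arXiv:2611.13047, 2026.

[6] Robbins, H.M., "Junction Phenomena for Optimal Control with State-Variable Inequality Constraints of Third Order", JOTA, Vol 31, 1980.

[7] Wang, Y., Hu, C., Li, Z., Lin, Y., Lin, S. and He, S., "Chattering Phenomena in Time-Optimal Control for High-Order Chain-of-Integrator Systems with Full State Constraints", arXiv:2403.17675, 2024.

[8] Blondel, V.D. and Tsitsiklis, J.N., "A Survey of Computational Complexity Results in Systems and Control", Automatica, Vol 36, 2000.

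[9] Canny, J. and Reif, J., "New Lower Bound Techniques for Robot Motion Planning Problems", Proc. 28th FOCS, 1987.

[10] Friedman, H., "The Computational Complexity of Maximization and Integration", Adv. Math., Vol 53, 1984.

[11] Kawamura, A., Müller, N., Rösnick, C. and Ziegler, M., "Computational Benefit of Smoothness", J. Complexity, Vol 31, 2015.

[12] Frehse, J., "Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung", Abh. Math. Sem. Univ. Hamburg, Vol 36, 1971.

[13] Widman, K.-O., "Hölder Continuity of Solutions of Elliptic Systems", Manuscripta Math., Vol 5, 1971.

[14] Sussmann, H.J., "Bounds on the Number of Switchings for Trajectories of Piecewise Analytic Vector Fields", J. Differential Equations, Vol 43, 1982.

[15] Babuška, I. and Rheinboldt, W.C., "Error Estimates for Adaptive Finite Element Computations", SIAM J. Numer. Anal., Vol 15, 1978.

[16] Vavasis, S.A., "Approximation Algorithms for Indefinite Quadratic Programming", Math. Programming, Vol 57, 1992.

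[17] Spielman, D.A. and Teng, S.-H., "Smoothed Analysis of Algorithms", J. ACM, Vol 51, 2004.

[18] Gärtner, B., Jaggi, M. and Maria, C., "An Exponential Lower Bound on the Complexity of Regularization Paths", J. Computational Geometry, Vol 3, 2012.

[19] Isidori, A., "Nonlinear Control Systems", third edition, Springer, 1995.

[20] Renegar, J., "On the Computational Complexity and Geometry of the First-Order Theory of the Reals", J. Symbolic Comput., Vol 13, 1992.

[21] Manders, K.L. and Adleman, L., "NP-Complete Decision Problems for Binary Quadratics", J. Comput. System Sci., Vol 16, 1978.

[22] Grötschel, M., Lovász, L. and Schrijver, A., "Geometric Algorithms and Combinatorial Optimization", Springer, 1988.

## APPENDIX

### 1. Evaluation of $W$

We show that $W(y)$, $W_y(y)$ and the associated process can be computed in time polynomial in the description of the spline $y$ and the number of digits required.

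Identify $H^r$ of an interval with $L_2\times R^r$ through the $r$-th derivative and the initial jet. Then $\Gamma$ consists of the functions $L_f^{r_i}h_i+d_iu$ on $T_i$, together with polynomials in the state at finitely many dyadic times.

Let $\Theta$ collect the process and the multipliers, and write the Lagrange equations of Proposition 2(a) as $\mathcal F(\Theta)=0$. The derivative $\mathcal F'$ is self-adjoint and uniformly invertible. For small fixed $\gamma$ and a sufficiently small chart,

$$\Theta\mapsto\Theta-\gamma\mathcal F'(\Theta)\mathcal F(\Theta) \tag{20}$$

is a contraction on a fixed ball containing the solution. A fixed rational step function serves as a starting point.

For piecewise polynomial $\Theta$, evaluating (20) requires integrating the state equation, the adjoint equation and their linearizations. Their solutions are bounded, and their right sides are at most quadratic in the function inputs.

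A polynomial of degree $D$ and bounded $L_2$ norm on a cell $I$ is at most $CD|I|^{-1/2}$ within complex distance $|I|/D^2$ of $I$. This follows from the Nikolskii and Bernstein inequalities. The right sides are therefore $O(D^2/|I|)$. Cauchy's existence theorem gives bounded holomorphic solutions within distance $|I|/(CD^2)$ of $I$.

Taylor integration on $O(D^2)$ subcells thus gains a digit per term. Gronwall's inequality bounds the propagation of errors, because the coefficients have bounded $L_1$ norms. So (20) can be evaluated in polynomial time.

We must also prevent the representation from growing during the iteration. At the exact solution, $u$ and the function multipliers solve a pointwise linear system, consisting of stationarity in $u$ and

$$d_iu=y_i^{(r_i)}-L_f^{r_i}h_i,\qquad t\in T_i .$$

Its matrix is invertible by A1 and A3(a). After elimination, the state and adjoint satisfy an analytic differential equation at most quadratic in the given $y_i^{(r_i)}$.

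Apply the preceding Cauchy estimate on the common refinement of the meshes and the points $j/M$. It shows that the exact solution lies, to the required accuracy, in a piecewise polynomial space of polynomial dimension that is known in advance. Project orthogonally onto this space and round after each application of (20). The errors sum geometrically, so the number of iterations is linear in the number of digits. The gradient $W_y$ is the multiplier of $\Gamma=y$.

### 2. The convex programs in Algorithm 1

The ellipsoid method minimizes a convex Lipschitz function over a convex body, given evaluations, a membership test, and inner and outer balls. Its time is polynomial in the dimension and in the lengths of these data and of the tolerance [22, Section 4.3].

In Step 1, use the initial jets and the cellwise coefficients of $y^{(r)}$ as coordinates. Their Euclidean norm is equivalent to the norm of $\mathcal Y$ within a factor $2^{CN^\kappa}$. Nonnegativity is tested by Sturm sequences, and $y^0>0$ is the centre of an inner ball. Moving a nearly feasible answer slightly towards $y^0$ makes it feasible.

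In (9), the minimization over $Q$ is a least squares problem. Once $G$ is represented by piecewise polynomials, the other objective is an explicit convex quadratic function of the coefficients of $\lambda$. Its feasible set is a convex cone with the positive constants in its interior, and membership is decided by root isolation. Comparison with $\lambda=0$ bounds the minimizer by $Ch^{-\bar r-1/2}$. The same method therefore applies.
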